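\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CP}{\mathsf{CPTP}_{n,G}}
\newcommand{\Line}{\mathsf{Line}_{n,G}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\title{Optimal mistake and regret bounds\\ for online learning of quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

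\begin{abstract}
Raza, Caro, Eisert and Khatri showed that $n$-qubit channels built from $G$ two-qubit gates can be learned online with regret $O(\sqrt{TD})$ and with $O(D/\eps^2)$ mistakes of size $\eps$, where $D=G\log(Gn)$. We improve both guarantees and prove matching lower bounds. If the feedback has accuracy $\delta\le\eps/3$ and $G\le2^{5n/6}$, the optimal number of mistakes is
\[
\Theta\Big(G\log(Gn)+G\,\frac{\log(1/\eps)}{\log(\eps/\delta)}\,\log\big(1+\min\{G,\log(\eps/\delta)\}\big)\Big).
\]
In particular, feedback of accuracy $\eps^{1.01}$ removes the dependence on $\eps$ altogether. If the best circuit in hindsight has loss at most $\Lambda\le T$ and $G\le2^n$, the optimal regret is $\Theta(\min\{T,D+\sqrt{D\Lambda}\})$. The upper bounds hold for every $G$, and the lower bounds hold already for unitary nearest-neighbor circuits on a line. The main new tool is a bound on the depth of noisy mistake trees of polynomial classes, proved with fractional powers of a kernel matrix.
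\end{abstract}

\section{Introduction}

An online learner of a quantum device is shown one experiment after another. It must predict the outcome probability of each before receiving feedback, and the experiments may be chosen adversarially. For $n$-qubit states this is possible with $O(n/\eps^2)$ errors of size $\eps$~\cite{ACHKN}. Raza, Caro, Eisert and Khatri~\cite{RCEK} carried the problem over to channels. Their main theorem says that circuits of $G$ two-qubit channels can be learned with regret $O(\sqrt{TG\log(Gn)})$ and with $O(G\log(Gn)/\eps^2)$ mistakes.

Several gaps remain around this theorem. For $G\le2^n$, the mistake lower bound of Ref.~\cite{RCEK} is $\Omega(G)$, and for unitary circuits with $G>n$ the bound proved there is $\Omega(\sqrt G)$. These bounds do not depend on $\eps$, and the factor $1/\eps^2$ is conjectured to be optimal~\cite[Section~4]{RCEK}. Also, the regret bound grows with $T$ even if some circuit explains the data perfectly. In this work we determine the optimal mistake and regret bounds up to universal constants.

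\subsection{Statement of the problem}

A \emph{test} $E$ consists of an input state $\rho$ and an effect $M$, both on $n$ qubits and a finite reference system. A channel $\N$ passes the test with probability $f_\N(E)=\Tr[M(\mathrm{id}\otimes\N)(\rho)]$. In round $t$ the learner receives a test $E_t$, predicts $\hat y_t\in[0,1]$, and then receives feedback. It is \emph{proper} for a class $\C$ if $\hat y_t=f_{\N_t}(E_t)$ for some $\N_t\in\C$.

In the \emph{mistake-bounded model}, a target $\N\in\C$ is fixed, and the feedback is a number $b_t\in[0,1]$ with $|b_t-f_\N(E_t)|\le\delta$. Round $t$ is an $\eps$-mistake if $|\hat y_t-b_t|>\eps$. We write $M(\C,\eps,\delta)$ for the smallest worst-case expected number of $\eps$-mistakes of a randomized learner, over any number of rounds. Ref.~\cite{RCEK} takes $\delta=0$ in its introduction and $\delta=\eps/3$ in its formal statements.

In the \emph{regret model}, the feedback is a loss function $\ell_t$ on $[0,1]$, for instance the absolute loss $\ell_t(y)=|y-b_t|$ with arbitrary $b_t\in[0,1]$. The regret is
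\begin{equation}
R_T=\sum_{t=1}^T\ell_t(\hat y_t)-L_T^*,\qquad L_T^*=\min_{\N\in\C}\sum_{t=1}^T\ell_t(f_\N(E_t)).
\end{equation}
A randomized learner is charged its expected loss in each round.

\subsection{Overview of the main results}

Let $\CP$ be the class of $n$-qubit channels composed of at most $G$ two-qubit channels. Let $\Line$ be the subclass in which all gates are unitary and act on neighboring qubits of a line. Throughout, $n\ge2$, $G\ge1$, and $\C$ is any closed class with $\Line\subseteq\C\subseteq\CP$. The symbol $\log$ has base two, and all implied constants are universal. We set
\begin{equation}
D=G\log(Gn),\qquad
\Xi=G\,\frac{\log(1/\eps)}{\log(\eps/\delta)}\,\log\big(1+\min\{G,\log(\eps/\delta)\}\big),
\end{equation}
with $\Xi=0$ when $\delta=0$.

\begin{theorem}[Optimal mistake bound]\label{thm:mistakes}
Let $0<\eps<1/2$ and $0\le\delta\le\eps/3$. For every $G$, a deterministic proper learner makes $O(D+\Xi)$ many $\eps$-mistakes. For $G\le2^{5n/6}$,
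\begin{equation}
M(\C,\eps,\delta)=\Theta(D+\Xi).
\end{equation}
If $\delta=\eps/3$ or $\delta\le\eps^2$, this equality holds for all $G\le2^n$.
\end{theorem}

At $\delta=\eps/3$ the answer is $\Theta(G\log(Gn/\eps))$, so the conjectured $1/\eps^2$ scaling fails for this class. If $\delta\le\eps^{1+c}$ for a constant $c>0$, then $\Xi\le D/c$, and the number of mistakes is $\Theta(D)$ however small $\eps$ is. Conversely, the number of mistakes stays bounded as $\eps\to0$ only if $\delta\le\eps^{1+\Omega(1)}$.

\begin{theorem}[Optimal regret bound]\label{thm:regret}
For every $G$, a proper learner that knows neither $T$ nor $L_T^*$ has regret $O(D+\sqrt{DL_T^*})$ for nonnegative $1$-Lipschitz losses. For $G\le2^n$ and $0\le\Lambda\le T$, the minimax regret for the absolute loss over sequences with $L_T^*\le\Lambda$ is
\begin{equation}
\Theta\big(\min\{T,\;D+\sqrt{D\Lambda}\}\big).
\end{equation}
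\end{theorem}

Taking $\Lambda=T$ recovers the regret bound of Ref.~\cite{RCEK} and shows that its logarithm is necessary. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Upper bound~\cite{RCEK} & Lower bound~\cite{RCEK} & This work\\
\midrule
Mistakes, $\delta\le\eps^2$ & $O(D/\eps^2)$ & $\Omega(G)$ & $\Theta(D)$\\
Mistakes, $\delta=\eps/3$ & $O(D/\eps^2)$ & $\Omega(G)$ & $\Theta(G\log(Gn/\eps))$\\
Mistakes, any $\delta\le\eps/3$ & $O(D/\eps^2)$ & $\Omega(G)$ & $\Theta(D+\Xi)$\\
Regret, $L_T^*\le\Lambda$ & $O(\sqrt{DT})$ & none stated & $\Theta(\min\{T,D+\sqrt{D\Lambda}\})$\\
\bottomrule
\end{tabular}
\caption{\textbf{Bounds for $G$-gate channels}, with $D=G\log(Gn)$ and $G\le2^n$. In the third row, our lower bound assumes $G\le2^{5n/6}$. The last column also holds for unitary circuits.}
\label{tab}
\end{table}

\subsection{Related work}

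\paragraph{Online learning of quantum processes.}
Bansal et al.~\cite{Bansal} gave dimension-dependent regret bounds for general quantum objects. The closest work after Ref.~\cite{RCEK} is by Wang~\cite{Wang}, who studies $K$-step processes of fixed dimension and memory. Wang shows that their sequential fat-shattering dimension at gap $\gamma$ is $\Theta(K\log((K+1)/\gamma))$. For fixed $\eps$ and $\delta=\eps/8$, Wang also obtains the mistake bound $\Theta(K\log(K+1))$, with constants depending on $\eps$.

Two ingredients below are shared with that work. One is median prediction over a cover, a form of the halving algorithm~\cite{Littlestone}, which gives our upper bound when $\eps/\delta$ is bounded. The other is a tree that reads $K\log K$ bits from signed sums of $K$ phases (Lemma~\ref{lem:phases}). In Ref.~\cite{Wang}, the tester applies the signs between the steps at no cost. For circuits, running the phases in parallel gives a lower bound only for $G\le n$. Here the circuit applies the signs itself, every gate is counted, and $G$ may be exponential in $n$. A related $\Theta(K\log K)$ shattering bound in the batch setting, with $K$ counting trainable gates, is reported in Ref.~\cite[Section~10.30.1]{Senge}. To our knowledge, the joint dependence on $\eps$ and $\delta$ and the $\eps$-independent upper bound are new.

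\paragraph{Regret bounds from metric entropy.}
Doron-Arad, Mehalel and Mossel~\cite{DMM} bound the cumulative loss in realizable regression by an entropy integral; see also Ref.~\cite{Dew}. Together with the covering numbers of Ref.~\cite{RCEK}, this gives the case $L_T^*=0$ of our regret upper bound for the absolute loss. They ask for a near-realizable extension, and Proposition~\ref{prop:small} provides one for Lipschitz losses. Its proof combines chaining~\cite{GG,CGGG}, a multiscale entropy regularizer~\cite{BCLLM} and self-confident tuning~\cite{ACG}. Small-loss regret for convex problems is studied in Ref.~\cite{Sakaue}; circuit classes are not convex in general.

\subsection{Techniques and proof overview}

\paragraph{Noisy mistake trees.}
Passing probabilities are polynomials in the gate entries. With exact feedback, the dimension count behind zero-pattern bounds~\cite{RBG} limits the depth of a mistake tree. That count is unstable, because normalizing a test by a gap $\eps$ magnifies it by $1/\eps$ on the other branches. We replace dimension by the trace of a small power of a kernel matrix $K$. We show that the indicator of a branch acts boundedly on $K^\theta$, where $\theta$ is of order $\log(\eps/\delta)/\log(1/\delta)$. This makes the trace drop by a factor $2^{-\theta/2}$ at every level.

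\paragraph{Lower bounds.}
We split the input into two registers, in the manner of Lupanov~\cite{Lupanov}, so that applying signs to rotation angles costs only a constant factor. One sign pattern gives the bound $\Omega(D)$. A second comes from codes with disjoint recovery sets~\cite{FVY}. It lets one use of the circuit act like $G^{\Omega(1)}$ uses of any one of $\Omega(G)$ hidden rotations. The adversary can then pose tests that are nearly constant on both possible answers, so that accurate feedback reveals little. This gives the bound $\Omega(\Xi)$.

\subsection{Directions for future work}

We do not determine the intermediate range of $\delta$ for $2^{5n/6}<G\le2^n$, where our bounds differ by at most the last logarithm in $\Xi$. We make no claim of optimality for $G>2^n$. Our learners are not computationally efficient, and the hardness result of Ref.~\cite{RCEK} suggests that this is unavoidable in general. It would be interesting to find circuit families for which these rates can be attained efficiently.

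\section{Preliminaries}

\subsection{Circuits and tests}

We identify $\N$ with $f_\N$ and use the metric $\sup_E|f_\N(E)-f_{\N'}(E)|$, in which $\C$ is compact and has diameter at most one. The functions $\N\mapsto f_\N(E)$ form a convex set, because a random choice of test can be recorded in the reference system. They include the constants $0$ and $1$, and the set is closed under $f\mapsto1-f$.

We pad circuits with identities to have exactly $G$ gates. A circuit is then given by a \emph{layout}, one of at most $n^{2G}$ sequences of qubit pairs, and by $256G$ real parameters, the coordinates of the Choi matrices of its gates. For a fixed layout, $f_\N(E)$ is multilinear in the gates, hence a polynomial of degree at most $G$.

For $0<r<1$, the two-qubit channels can be covered by $(6/r)^{512}$ diamond-norm balls of radius $r$ centered at channels; see Ref.~\cite{Caro} and Ref.~\cite[Section~3.1]{RCEK}. An \emph{$r$-cell} consists of the circuits with a given layout whose gates lie in given balls of this cover. There are at most $n^{2G}(6/r)^{512G}$ such cells.

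\begin{lemma}[Local structure]\label{lem:cells}
Let $Gr\le1/2$, and fix an $r$-cell and a test $E$. The values $f_\N(E)$ on the cell differ by at most $2Gr$. For every $d\ge1$, they lie within $2(Gr)^{d+1}$ of a polynomial of degree at most $d$ in the gate parameters.
\end{lemma}
\begin{proof}
The first claim follows by replacing one gate at a time. For the second, write each gate as the center of its ball plus a perturbation, and expand. There are $\binom Gk\le G^k$ terms with $k$ perturbations. Each has modulus at most $r^k$, by submultiplicativity of the diamond norm. The terms with $k>d$ therefore sum to at most $2(Gr)^{d+1}$ in modulus.
\end{proof}

Take $r=\tau/(2G)$ and choose one member of $\C$ from each cell that meets $\C$. This shows that, for $0<\tau\le1$,
\begin{equation}\label{eq:net}
\C\text{ contains a $\tau$-net of size }2^{O(G\log(Gn/\tau))}.
\end{equation}

\subsection{Mistake trees}

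\begin{definition}
Let $\mathcal F$ be a class of real functions on tests. A \emph{$(\gamma,\delta)$-tree} of depth $m$ assigns to each $u\in\{0,1\}^{<m}$ a test $E_u$ and labels $b_{u,0},b_{u,1}\in[0,1]$ with $|b_{u,0}-b_{u,1}|\ge\gamma$. Each leaf $\sigma\in\{0,1\}^m$ must have a \emph{witness} $f_\sigma\in\mathcal F$ with
\[
|f_\sigma(E_{\sigma_{<t}})-b_{\sigma_{<t},\sigma_t}|\le\delta\qquad(1\le t\le m).
\]
We write $\dep_{\gamma,\delta}(\mathcal F)$ for the largest depth of such a tree, with $\dep_{\gamma,\delta}(\emptyset)=-1$.
\end{definition}

The next two lemmas adapt standard arguments~\cite{Littlestone,BPS}.

\begin{lemma}[Trees and mistakes]\label{lem:trees}
(a) If $\gamma>2\eps$, then $M(\C,\eps,\delta)\ge\frac12\dep_{\gamma,\delta}(\C)$.
(b) If $\delta\le\eps/2$ and $\dep_{\eps/2,\delta}(\C)$ is finite, a deterministic proper learner makes at most $\dep_{\eps/2,\delta}(\C)$ many $\eps$-mistakes.
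\end{lemma}
\begin{proof}
(a) Take the witness of a uniformly random leaf as the target, and present the tests and labels on its path. Given the past, the next label is uniform on two values. No prediction is within $\eps$ of both.

(b) Let $V$ be the set of channels within $\delta$ of all past feedback, and let $V_b=\{f\in V:|f(E_t)-b|\le\delta\}$. Choose $b^*\in[0,1]$ maximizing the depth of $V_{b^*}$, and predict $f(E_t)$ for some $f\in V_{b^*}$. A mistake implies $|b_t-b^*|>\eps/2$. If $V_{b_t}$ had the same depth as $V$, so would $V_{b^*}$, and joining their trees under $E_t$ would give a deeper tree for $V$. Each mistake therefore lowers the depth, which stays nonnegative because $V$ contains the target.
\end{proof}

\begin{lemma}[Unions]\label{lem:union}
If $\mathcal F$ is a union of $N$ classes with $\dep_{\gamma,\delta}\le m_0$, then $\dep_{\gamma,\delta}(\mathcal F)\le2\log N+3m_0$.
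\end{lemma}
\begin{proof}
In a tree of depth $m$, consider a set of leaves whose witnesses form a class of depth at most $k\ge0$. We claim that it has at most $3^k(4/3)^m$ elements. This is clear for $m=0$. For $m>0$, the witnesses in one of the two subtrees have depth at most $k-1$, as otherwise their trees could be joined. Induction gives the bound $(3^k+3^{k-1})(4/3)^{m-1}$, which proves the claim. Hence $2^m\le N3^{m_0}(4/3)^m$.
\end{proof}

\subsection{Majority polynomials and matrix inequalities}

Let $\Gamma_0=0$ and, for $j\ge1$, let
\begin{equation}\label{eq:gamma}
\Gamma_j(z)=\sum_{i=j}^{2j-1}\binom{2j-1}{i}z^i(1-z)^{2j-1-i}.
\end{equation}
The binomial coefficients in this sum add up to $4^{j-1}$. For $j\ge1$ and all real $z$,
\begin{equation}\label{eq:gammabound}
1-\Gamma_j(z)=\Gamma_j(1-z),\qquad|\Gamma_j(z)|\le4^{j-1}|z|^j\max\{|z|,|1-z|\}^{j-1}.
\end{equation}

For $0<\theta<1$, the map $K\mapsto K^\theta$ is operator monotone. Hansen's inequality~\cite{Hansen} states that $C^*K^\theta C\preceq(C^*KC)^\theta$ for $K\succeq0$ and $\|C\|\le1$. Let $K\succ0$ and let $W$ be symmetric. Applying these two facts with $C=W/a$ gives
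\begin{equation}\label{eq:interp}
\|W\|\le a,\quad WKW\preceq b^2K\quad\Longrightarrow\quad\|K^{-\theta/2}WK^{\theta/2}\|\le a^{1-\theta}b^\theta.
\end{equation}
We also use Horn's inequality for decreasingly ordered singular values~\cite[Theorem~3.3.14]{HJ}:
\begin{equation}\label{eq:horn}
\sum_is_i(XY)^q\le\sum_is_i(X)^qs_i(Y)^q\qquad\text{for every }q>0.
\end{equation}

\section{Online learning upper bounds}

\subsection{Mistake trees of polynomial classes}

\begin{proposition}[Depth of noisy trees]\label{prop:poly}
Let $\mathcal F=\{f_x:x\in\Omega\}$ with $\Omega\subseteq\mathbb R^p$. Suppose that, for every test $E$, the map $x\mapsto f_x(E)$ is a polynomial of degree at most $d$, where $d\ge1$, and has modulus at most $2$ on $\Omega$. If $\gamma\le1$ and $0<\delta\le2^{-16}\gamma$, then
\begin{equation}
\dep_{\gamma,\delta}(\mathcal F)\le64\,(p+1)\log(64d)\,\frac{\log(1/\delta)}{\log(\gamma/\delta)}.
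\end{equation}
\end{proposition}
\begin{proof}
Fix a tree of depth $m$ with witness parameters $x_\sigma$. These are distinct because $\gamma>2\delta$. Put
\[
\eta=\frac\delta\gamma\le2^{-16},\qquad\theta=\frac{\log(1/\eta)}{16\log(1/\delta)}\le\frac1{16},\qquad\alpha=\frac1{64\log(1/\delta)}\le\frac\theta{64}.
\]

\emph{Step 1: the kernel.} Let $\mathcal A_N\subseteq\mathbb R^{\{0,1\}^m}$ consist of the vectors $(Q(x_\sigma))_\sigma$ with $\deg Q\le Nd$, and let $\Pi_N$ be the orthogonal projector onto $\mathcal A_N$. Define
\[
K=\sum_{N\ge0}\delta^{2N}\Pi_N .
\]
Polynomials interpolate on distinct points, so $K\succ0$. The $\Pi_N$ commute and have rank at most $\binom{Nd+p}p$. Since $\delta^{2\alpha}=2^{-1/32}$, subadditivity of $t\mapsto t^\alpha$ gives
\begin{equation}\label{eq:root}
\Tr K^\alpha\le\sum_{N\ge0}2^{-N/32}\binom{Nd+p}p\le\sum_{k\ge0}2^{-k/(32d)}\binom{k+p}p=\big(1-2^{-1/(32d)}\big)^{-p-1}\le(64d)^{p+1}.
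\end{equation}
For a node $u$, let $K_u$ be the principal submatrix of $K$ on the leaves below $u$. At a leaf, $K_\sigma\ge(\Pi_0)_{\sigma\sigma}=2^{-m}$.

Let $W$ be the diagonal matrix of values of a polynomial of degree at most $kd$, and suppose $\|W\|\le c$. Then $W\mathcal A_N\subseteq\mathcal A_{N+k}$, so $W\Pi_NW\preceq c^2\Pi_{N+k}$. Summing over $N$ yields
\begin{equation}\label{eq:mult}
WKW\preceq c^2\delta^{-2k}K .
\end{equation}
As $W$ is diagonal, the same inequality holds for $K_u$ and the restriction of $W$ to the leaves below $u$.

\emph{Step 2: a branch indicator is bounded on $K_u^\theta$.} Fix an internal node $u$. On the space indexed by the leaves below $u$, let $P_0$ and $P_1$ be the coordinate projectors for its two children. Set
\[
h(x)=\frac{f_x(E_u)-b_{u,0}}{b_{u,1}-b_{u,0}}.
\]
We have $|h|\le\eta$ on the witnesses below $u0$ and $|1-h|\le\eta$ on those below $u1$. On all witnesses, $|h|$ and $|1-h|$ are at most $3/\gamma$. By \eqref{eq:gammabound}, for $j\ge1$ the polynomial $\Gamma_j(h)$ is within $(8\eta)^j$ of the indicator of the branch $u1$ on the witnesses below $u$. On all witnesses its modulus is at most $(6/\gamma)^{2j}\le\delta^{-2j}$, and its degree is at most $2jd$.

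Let $W_j$ be the diagonal matrix of $\Gamma_j(h)-\Gamma_{j-1}(h)$, restricted to the leaves below $u$. The bounds just given, together with \eqref{eq:mult}, show that
\[
P_1=\sum_{j\ge1}W_j,\qquad\|W_j\|\le2(8\eta)^{j-1},\qquad W_jK_uW_j\preceq4\delta^{-8j}K_u .
\]
Now apply \eqref{eq:interp}. Since $\delta^{-4\theta}=\eta^{-1/4}$ and $(8\eta)^{1-\theta}\eta^{-1/4}\le\sqrt8\,\eta^{1/4}\le1/2$,
\[
\|K_u^{-\theta/2}P_1K_u^{\theta/2}\|\le\sum_{j\ge1}2(8\eta)^{(j-1)(1-\theta)}\eta^{-j/4}\le4\eta^{-1/4}\le\eta^{-1/2}.
\]
Exchanging the children gives the same bound for $P_0$. Hence
\begin{equation}\label{eq:pinch}
P_0K_u^\theta P_0+P_1K_u^\theta P_1\preceq2\eta^{-1}K_u^\theta\preceq\eta^{-2}K_u^\theta .
\end{equation}

\emph{Step 3: the trace drops.} The left side of \eqref{eq:pinch} is block diagonal, and $\eta^{-2\alpha/\theta}=\sqrt2$. By monotonicity of eigenvalues,
\[
\sum_{i\in\{0,1\}}\Tr\big(P_iK_u^\theta P_i\big)^{\alpha/\theta}\le\sqrt2\,\Tr K_u^\alpha .
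\]
Choose $i$ for which the summand is at most $2^{-1/2}\Tr K_u^\alpha$. Apply \eqref{eq:horn} with $q=2\alpha$ to $P_iK_u^{1/2}=(P_iK_u^{\theta/2})K_u^{(1-\theta)/2}$. Then apply H\"older's inequality with exponents $1/\theta$ and $1/(1-\theta)$. This gives
\[
\Tr K_{ui}^\alpha\le\Big[\Tr\big(P_iK_u^\theta P_i\big)^{\alpha/\theta}\Big]^\theta\big[\Tr K_u^\alpha\big]^{1-\theta}\le2^{-\theta/2}\,\Tr K_u^\alpha .
\]
Following such children from the root to a leaf, and using \eqref{eq:root}, we obtain $2^{-m\alpha}\le2^{-m\theta/2}(64d)^{p+1}$. Since $\theta/2-\alpha\ge\theta/4$, the proposition follows.
\end{proof}

\subsection{Mistake bound for channels of bounded gate complexity}

\begin{theorem}[Mistake upper bound]\label{thm:upper}
For every $G$, $0<\eps<1/2$ and $0\le\delta\le\eps/3$, a deterministic proper learner for $\C$ makes $O(D+\Xi)$ many $\eps$-mistakes.
\end{theorem}
\begin{proof}
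If $\delta=0$, we run the learner for $\delta=2^{-19}\eps^2$, for which $\Xi\le D$. So assume $\delta>0$, and write $A=\log(1/\eps)$ and $B=\log(\eps/\delta)$.

Suppose first that $B\le18$. Take an $(\eps/3)$-net from \eqref{eq:net}, keep its members that are within $2\eps/3$ of all past feedback, and predict with a member of median value. The net point closest to the target is never removed, and each mistake removes at least half of the survivors. The number of mistakes is $O(D+GA)=O(D+\Xi)$.

Now suppose that $B>18$. By Lemma~\ref{lem:trees}(b), it suffices to bound $\dep_{\eps/2,\delta}(\CP)$. If $B\ge G$, put $d=G$ and split the class by layout. If $B<G$, put $d=\lceil B\rceil$ and split it into $r$-cells with $Gr=\delta^{1/d}/2$. In either case, the logarithm of the number of parts is $O(D+G(A+B)/B)$.

On each part, every test is within $\delta$ of a polynomial of degree at most $d$ in $p=256G$ variables, by multilinearity or by Lemma~\ref{lem:cells}. These polynomials have modulus at most $2$ on the part. An $(\eps/2,\delta)$-tree for the part is an $(\eps/2,2\delta)$-tree for the polynomials. The ratio of $\eps/2$ to $2\delta$ exceeds $2^{16}$, so Proposition~\ref{prop:poly} bounds its depth by $O(G\log(2d)(A+B)/B)$. Lemma~\ref{lem:union} now gives
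\[
\dep_{\eps/2,\delta}(\CP)=O\big(D+G\log(2d)(1+A/B)\big)=O(D+\Xi).\qedhere
\]
\end{proof}

\begin{remark}[Exact prediction]
The proof shows that $\dep_{\gamma,0}(\CP)=O(D)$ uniformly in $\gamma>0$. Run the learner of Lemma~\ref{lem:trees}(b) with trees that only require distinct labels. With exact feedback, it predicts \emph{exactly} in all but $O(D)$ rounds.
\end{remark}

\subsection{Regret bound for channels of bounded gate complexity}

\begin{proposition}[Small-loss regret on a metric space]\label{prop:small}
Let $F$ be a compact metric space of diameter at most one, and let $N(\tau)$ be the smallest size of a $\tau$-net of $F$. Suppose
\[
H\ge\max\Big\{1,\ 8\sum_{i\ge2}2^{-i}\ln N(2^{-i})\Big\}.
\]
There is a rule that chooses a distribution $\mu_t$ on $F$ from the losses $g_1,\dots,g_{t-1}$ with the following property. For all $1$-Lipschitz $g_t:F\to[0,\infty)$, all $T$, and all $f\in F$ with total loss $\Lambda=\sum_{t\le T}g_t(f)$,
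\begin{equation}
\sum_{t\le T}\mathbb E_{\mu_t}g_t\le\Lambda+4H+2\sqrt{H(1+\Lambda)}.
\end{equation}
\end{proposition}
\begin{proof}
Subtracting $\min g_t$ leaves the regret unchanged and does not increase $\Lambda$. So assume $\min g_t=0$, and hence $g_t\le1$.

For $i\ge1$, fix a smallest $2^{-i-1}$-net $F_i$. A node of depth $j$ is a tuple $v\in F_1\times\dots\times F_j$ such that the closed balls of radius $2^{-i-1}$ around its entries $v_i$ have a nonempty intersection $A_v$. At the root, $A_v=F$. Then $A_v$ has diameter at most $2^{-j}$ and is covered by the sets of its children. Every infinite branch determines a point of $F$, and every point arises in this way.

A \emph{flow} is a nonnegative vector $(q_v)$ that equals one at the root and equals the sum over the children at each node. Flows form a compact convex set in the product topology, and each flow defines a distribution on branches, hence on $F$. For $v$ of depth $j\ge1$ with parent $v'$, put
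\[
w_v=2^{1-j},\qquad c_{t,v}=\min_{A_v}g_t-\min_{A_{v'}}g_t\in[0,w_v].
\]
The costs $c_{t,v}$ telescope along branches, so $\langle c_t,q\rangle=\mathbb E_qg_t$. Define $\Psi(q)=H+\sum_vw_vq_v\ln q_v$, where the sum omits the root. The entropy of a flow at depth $j$ is at most $\sum_{i\le j}\ln|F_i|$. Thus the series converges uniformly, $\Psi$ is continuous, and $0\le\Psi\le H$.

The rule plays a minimizer $q^t$ of
\[
\Phi_t(q)=\sum_{s<t}\langle c_s,q\rangle+\beta_t\Psi(q),\qquad\beta_t=\sqrt{(1+\hat L_{t-1})/H},
\]
where $\hat g_t=\langle c_t,q^t\rangle$ and $\hat L_t=\sum_{s\le t}\hat g_s$. Let $\varphi(a)=a\ln a$, let $q$ be any flow, and let $0<\lambda<1$. Since $\Phi_t(q^t+\lambda(q-q^t))\ge\Phi_t(q^t)$,
\[
\Phi_t(q)-\Phi_t(q^t)\ge\beta_t\sum_vw_v\Big[\varphi(q_v)-\varphi(q_v^t)-\frac{\varphi(q_v^t+\lambda(q_v-q^t_v))-\varphi(q_v^t)}\lambda\Big].
\]
The brackets are nonnegative. As $\lambda\downarrow0$ they increase to $\mathrm{kl}(q_v,q_v^t)$, where $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$, so the inequality holds with these limits. For $0\le c\le w$,
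\[
\min_{a\ge0}\{ac+\beta w\,\mathrm{kl}(a,b)\}=\beta wb\big(1-e^{-c/(\beta w)}\big)\ge bc\Big(1-\frac1{2\beta}\Big).
\]
Using also $\beta_{t+1}\ge\beta_t$ and $\Psi\ge0$, we get $\min\Phi_{t+1}\ge\min\Phi_t+\hat g_t(1-1/(2\beta_t))$.

Finally, $\min\Phi_1\ge0$, and a branch leading to $f$ shows $\min\Phi_{T+1}\le\Lambda+\beta_{T+1}H$. Since $1+\hat L_{t-1}\ge\hat L_t$, we have $\sum_t\hat g_t/(2\beta_t)\le\sqrt{H\hat L_T}$. Therefore $\hat L_T-\Lambda\le2\sqrt{H(1+\hat L_T)}$, and solving for $\hat L_T$ proves the claim.
\end{proof}

\begin{theorem}[Regret upper bound]\label{thm:regretupper}
For every $G$ there is a randomized proper learner for $\C$, which draws its hypothesis before seeing the test, such that for all nonnegative $L$-Lipschitz losses and all $T$,
\begin{equation}
R_T=O\big(LD+\sqrt{LD\,L_T^*}\big).
\end{equation}
For convex losses, predicting the mean gives a deterministic, possibly improper, learner with the same bound.
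\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:small} with $F=\C$ and $g_t(\N)=\ell_t(f_\N(E_t))/L$. By \eqref{eq:net} we may take $H=O(D)$. The last statement is Jensen's inequality.
\end{proof}

\begin{remark}[Multi-time processes]
Multilinearity and Lemma~\ref{lem:cells} remain valid if the tester may apply its own channels between the $G$ unknown gates. No other property of circuits was used in this section. Theorems~\ref{thm:upper} and~\ref{thm:regretupper} therefore also hold for such interactive tests.
\end{remark}

\section{Mistake and regret lower bounds}

All trees in this section have witnesses in $\Line$, so they apply to every class $\C$ that we consider.

\subsection{Signed sums of rotation angles}

Let $R(\phi)=\exp(2\pi\I\phi Y)$. Then $R(\frac14)\ket0=-\ket1$, $R(\frac12)=-\mathbb I$, and $ZR(\phi)Z=R(-\phi)$. A \emph{multiplexed rotation} is a unitary $U_\phi=\sum_z\proj z\otimes R(\phi(z))$ with control register $z$ and one target qubit.

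Suppose the $k$ controls form a block next to the target. Then $U_\phi$ needs at most $7\cdot2^k$ nearest-neighbor gates, by the usual recursion~\cite{Mottonen}. Indeed, write $\phi=\phi_++(-1)^{z_k}\phi_-$, where $z_k$ is the farthest control and $\phi_\pm$ do not depend on it. Then $U_\phi=U_{\phi_+}\,\mathrm{CZ}\,U_{\phi_-}\,\mathrm{CZ}$, and each controlled-$Z$ costs $2k-1$ gates including swaps. The recurrence $c_0=1$, $c_k=2c_{k-1}+4k-2$ has solution $7\cdot2^k-4k-6$. The same count holds for rotations about $Z$.

\begin{lemma}[Applying signs inside the circuit]\label{lem:signs}
Let $k_1\le k_2$. For each $w\in\{0,1\}^{k_1}$ let $a_w\in\{0,\pm1\}^\nu$, and for each $z\in\{0,1\}^{k_2}$ let $\vartheta(z)\in\mathbb R^\nu$. The multiplexed rotation with angles $\phi(w,z)=\langle a_w,\vartheta(z)\rangle$ can be implemented with at most $42\,\nu\,2^{k_2}$ nearest-neighbor gates on $k_1+k_2+1$ qubits.
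\end{lemma}
\begin{proof}
Place $w$ and $z$ on opposite sides of the target, and treat the $\nu$ coordinates one at a time. For coordinate $u$, write $a_w(u)=(s_w+s'_w)/2$ with $s_w,s_w'\in\{\pm1\}$. Let $F_s$ apply $\I Z$ to the target if $s_w=-1$, and the identity otherwise. This is a $Z$-rotation multiplexed by $w$. Conjugating the rotation with angles $\vartheta_u(z)/2$ by $F_s$ gives the angles $s_w\vartheta_u(z)/2$. We do the same for $s'$. Each coordinate thus uses six multiplexed rotations, each of cost at most $7\cdot2^{k_2}$.
\end{proof}

\subsection{Lower bound for exact feedback}

The next lemma is the phase tree of Wang~\cite[Section~III]{Wang}, written in the Fourier basis. It is closely related to Lindstr\"om's coin-weighing matrices~\cite{Lindstrom}.

\begin{lemma}\label{lem:phases}
For every $r\ge1$ there are at least $r2^{r-1}$ pairs $a_i\in\{0,\pm1\}^{2^r}$, $\vartheta_i\in\mathbb R^{2^r}$ such that $\langle a_i,\vartheta_i\rangle=\frac12$, and $\langle a_i,\vartheta_l\rangle\in\mathbb Z$ for $i<l$.
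\end{lemma}
\begin{proof}
Let $\chi_S$, $S\subseteq\{1,\dots,r\}$, be the characters of $\{0,1\}^r$. For $0\le j\le|S|$, let $S_j$ consist of the $j$ smallest elements of $S$, and put
\[
a_{S,j}=\chi_S\prod_{i\in S_j}\frac{1+\chi_{\{i\}}}2=2^{-j}\sum_{J\subseteq S_j}\chi_{S\setminus J},\qquad\vartheta_{S,j}=2^{j-1-r}\chi_S .
\]
There are $\sum_S(|S|+1)\ge r2^{r-1}$ pairs. Order them by $|S|$, then by $S$, then by $j$. The product $\langle a_{S',j'},\vartheta_{S,j}\rangle$ vanishes unless $S\subseteq S'$, and it equals $2^{j-1-j'}$ if $S'=S$. Both claims follow.
\end{proof}

\begin{proposition}[Trees with deterministic outcomes]\label{prop:exact}
If $G\le2^n$, then $\dep_{1,0}(\Line)=\Omega(D)$.
\end{proposition}
\begin{proof}
\emph{One target qubit.} Let $k\ge2$, $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Let $r$ be the least positive integer with $r2^{r-1}\ge2^{k_1}$. As $r\le2^{r-1}$, we have $r-1\ge k_1/2$. Minimality then gives $2^r<4\cdot2^{k_1}/(r-1)\le24\cdot2^{k_1}/k$.

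Index the first $2^{k_1}$ pairs of Lemma~\ref{lem:phases} by $w\in\{0,1\}^{k_1}$, in order. For bits $\sigma_{w,z}$, put $\vartheta(z)=\frac12\sum_w\sigma_{w,z}\vartheta_w$. By Lemma~\ref{lem:signs}, the multiplexed rotation with angles $\langle a_w,\vartheta(z)\rangle$ costs at most $1008\cdot2^k/k$ gates. Its angles satisfy
\[
\phi(w,z)\equiv o(w,z)+\tfrac14\sigma_{w,z}\pmod{\tfrac12},\qquad o(w,z)=\tfrac12\sum_{w'<w}\sigma_{w',z}\langle a_w,\vartheta_{w'}\rangle .
\]
Hence it maps $\ket{w,z}\otimes R(-o(w,z))\ket0$ to $\pm\ket{w,z}\ket{\sigma_{w,z}}$. The input depends only on earlier bits, so measuring the target gives a $(1,0)$-tree of depth $2^k$.

\emph{Using every qubit as a target.} On $k+1$ qubits, consider $V_{k+1}\cdots V_1$, where $V_i$ is such a rotation with target $i$ and its own $2^k$ bits. Moving the target into position and back takes at most $2k$ swaps. The total cost is at most $(k+1)(1008\cdot2^k/k+2k)\le2^{k+11}$.

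The tree reads the bits of $V_1,V_2,\dots$ in turn. When it reaches $V_i$, the earlier unitaries are known, and we apply $(V_{i-1}\cdots V_1)^{-1}$ to the input states above. The later unitaries use qubit $i$ only as a control, so they commute with its measurement. The resulting depth is $(k+1)2^k$. For $2^{22}\le G\le2^n$, the choice $k=\lfloor\log G\rfloor-11$ fits into $n$ qubits and gives depth at least $2^{-13}G\log G$.

\emph{Conclusion.} If $G>\sqrt n$, then $D\le3G\log G$, so we are done when $G\ge2^{22}$. If $\sqrt n<G<2^{22}$, then $D$ is bounded, and a tree of depth one suffices.

If $G\le\sqrt n$, take $G$ disjoint blocks of $2^b-1$ qubits, where $b=\lfloor\log(\lfloor n/G\rfloor+1)\rfloor\ge\frac14\log n$. Each block stores a number in $\{0,\dots,2^b-1\}$, by applying $X$ to the qubit with that index, or no gate for zero. On input $\ket{0^n}$, a test can read any binary digit of any of these numbers. This gives depth $Gb\ge D/6$.
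\end{proof}

\subsection{Lower bound for inexact feedback}

Write $\|Q\|_1$ for the sum of the absolute values of the coefficients of a real polynomial $Q$. We say that a class \emph{carries $s$ parameters of degree $d$} if it contains channels $\N_x$, $x\in[0,1]^s$, with the following property. For every $i$ and every $Q$ with $\deg Q\le d$ and $\|Q\|_1\le1$, some test satisfies $f_{\N_x}(E)=\frac12(1+Q(x_i))$ for all $x$. By convexity and complementation, it is enough to check this for the monomials.

\begin{lemma}[Many parameters of high degree]\label{lem:carry}
(a) For $G\le2^n$, the class $\Line$ carries at least $G/14$ parameters of degree one.
(b) For $2^{12}\le G\le2^{5n/6}$, it carries at least $G/168$ parameters of degree $2^e-1$, where $g=\lfloor\log(G/84)\rfloor$ and $e=\lfloor g/5\rfloor\ge1$.
\end{lemma}
\begin{proof}
(a) Use a multiplexed rotation with $\max\{0,\lfloor\log(G/7)\rfloor\}$ controls. On input $\ket z\ket0$, the target is found in $\ket0$ with probability $\frac12(1+x_z)$, where $x_z=\cos4\pi\phi(z)$.

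(b) Let $q=2^e$. We apply Lemma~\ref{lem:signs} with $\nu=2q^2$ coordinates, indexed by the points and the nonvertical lines of $\mathbb F_q^2$. The register $w$ holds a pair $(i,j)$, where $i$ is a point and $0\le j<q$. Thus $k_1=3e$, and we take $k_2=g-2e\ge k_1$.

For each $(i,j)$, choose $j$ distinct nonvertical lines through $i$. Let $a_{(i,j)}$ equal $+1$ on these lines, $-1$ on their points other than $i$, and $0$ elsewhere. Given free real numbers $y_{i,z}$, let $\vartheta(z)$ equal $y_{i,z}$ at the point $i$, and on each line let it equal the sum of its values at the points of that line. The chosen lines meet only at $i$, so
\[
\langle a_{(i,j)},\vartheta(z)\rangle=j\,y_{i,z}.
\]
There are $q^22^{k_2}=2^g\ge G/168$ free numbers. The circuit has at most $84\cdot2^g\le G$ gates and acts on $g+e+1\le\frac65\log G\le n$ qubits.

Let $\ket\psi$ be the $+1$ eigenvector of $Y$. For $1\le j<q$, prepare $2^{-1/2}(\ket{i,0}+\ket{i,j})\ket z\ket\psi$ and project the output onto the same vector. This test passes with probability $\frac12(1+\cos2\pi jy_{i,z})$. Put $x_{i,z}=\cos2\pi y_{i,z}$. Each power $x_{i,z}^k$ with $k<q$ is a fixed convex combination of the functions $\cos2\pi jy_{i,z}$ with $0\le j\le k$. This gives all the required monomials.
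\end{proof}

\begin{lemma}[Tests that reveal little]\label{lem:flat}
Let $0<\delta\le\eps/3$, and put
\[
A'=\log\frac1{6\eps},\qquad B'=\log\frac{3\eps}\delta,\qquad h=\Big\lfloor\frac{A'}{16B'}\Big\rfloor,\qquad I=1+\Big\lfloor\log\min\Big\{\frac{d+1}2,B'\Big\}\Big\rfloor .
\]
If $h\ge1$, a class that carries $s$ parameters of degree $d\ge1$ has a $(3\eps,\delta)$-tree of depth $shI$.
\end{lemma}
\begin{proof}
Trees for different parameters can be concatenated, so consider a single parameter $x$. We maintain an interval $[a,a+\rho]$ of possible values, initially $[0,1]$. For each $k=2^{I-1},2^{I-2},\dots,1$ in turn, we take $h$ steps. Note that $2k-1\le d$ and $k\le B'$.

A step uses the test with $Q(x)=6\eps\,\Gamma_k((x-a)/\rho)$ and the labels $\frac12$ and $\frac12+3\eps$. Its two branches keep, respectively, the leftmost and the rightmost fraction $\zeta=2^{-2-B'/k}$ of the interval. By \eqref{eq:gammabound}, on these subintervals the passing probability is within $3\eps(4\zeta)^k=\delta$ of the corresponding label. Any point of the final interval is therefore a witness.

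It remains to check that $\|Q\|_1\le1$. Both $(x-a)/\rho$ and $1-(x-a)/\rho$ have norm at most $2/\rho$, and the norm is submultiplicative. So \eqref{eq:gamma} gives $\|Q\|_1\le6\eps(4/\rho)^{2k}$. A step with parameter $k'$ increases $\log(1/\rho)$ by $2+B'/k'\le3B'/k'$. Summing over the powers of two $k'\ge k$ shows that $\log(4/\rho)\le2+6hB'/k$ throughout stage $k$. Thus
\[
2k\log(4/\rho)\le4k+12hB'\le16hB'\le A',
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}]
The upper bound is Theorem~\ref{thm:upper}. Proposition~\ref{prop:exact} and Lemma~\ref{lem:trees}(a) give $M(\C,\eps,\delta)=\Omega(D)$ for all $G\le2^n$ and all $\delta$. This suffices whenever $\Xi=O(D)$. In particular, it covers $\delta\le\eps^2$ and the case $h\le0$ of Lemma~\ref{lem:flat}, since then $\log(1/\eps)=O(\log(\eps/\delta))$.

Otherwise $h\ge1$, and $h=\Omega(\log(1/\eps)/\log(\eps/\delta))$. Lemmas~\ref{lem:carry}(a), \ref{lem:flat} and~\ref{lem:trees}(a) give $M(\C,\eps,\delta)=\Omega(Gh)$ for all $G\le2^n$. This is $\Omega(\Xi)$ if $\delta=\eps/3$ or $G<2^{12}$. For $2^{12}\le G\le2^{5n/6}$ we use Lemma~\ref{lem:carry}(b) instead. Then
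\[
I\ge\min\{e,\log B'\}=\Omega\big(\log(1+\min\{G,\log(\eps/\delta)\})\big),
\]
so $M(\C,\eps,\delta)=\Omega(GhI)=\Omega(\Xi)$.
\end{proof}

\subsection{Regret lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The upper bound follows from Theorem~\ref{thm:regretupper} and the trivial bound $R_T\le T$. For the lower bound we use the repetition argument of Ref.~\cite{BPS}. By Proposition~\ref{prop:exact}, there is a $(1,0)$-tree of depth $m$ with $1\le m\le T$ and $m=\Omega(\min\{T,D\})$. Let $k$ be the largest odd integer not exceeding $\max\{1,\Lambda/m\}$. Then $mk\le T$ and $k\ge\frac13\max\{1,\Lambda/m\}$.

Starting at the root, present the current test $k$ times with independent uniform labels in $\{0,1\}$, and then follow the branch of the majority label. After $m$ blocks, fill the remaining rounds with the zero test and the label $0$. The witness of the final leaf has total loss at most $m(k-1)/2\le\Lambda$, so the sequence is always admissible.

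In each block, any learner has expected loss $k/2$. The witness has loss $(k-|S|)/2$, where $S$ is a sum of $k$ independent uniform signs. From $\mathbb ES^2=k$, $\mathbb ES^4\le3k^2$ and H\"older's inequality, $\mathbb E|S|\ge\sqrt{k/3}$. The expected regret is therefore at least
\[
\frac m2\sqrt{\frac k3}\ge\frac16\max\big\{m,\sqrt{m\Lambda}\big\}=\Omega\big(\min\{T,D+\sqrt{D\Lambda}\}\big).
\]
By averaging, some fixed sequence forces this regret.
\end{proof}

\end{document}
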